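# Doubly Logarithmic Average Distortion for Collider Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every sample of planar collider events with at most $n$ particles per event has a Euclidean embedding that expands no 2-Wasserstein distance and retains the mean squared distance up to a factor $O(\log\log n)$. The bound is independent of the size of the sample and of the positions and energies of the particles. It is special to the plane: in three dimensions, a factor of order $\log n$ can be lost. As a consequence, representing an arbitrary snowflaked $N$-point metric by planar events with bounded distortion requires $\exp(N^c)$ particles per event. This is an exponential separation between the planar Wasserstein space and its three-dimensional counterpart.

## I. Introduction

How Euclidean is the space of collider events? Optimal transport gives a natural distance between energy flows in the rapidity-azimuth plane [1], while most methods of data analysis expect vectors. Cai, Cheng, Craig, and Craig [2] connected the two by Linearized Optimal Transport (LOT) [3], which represents an event by its transport plan from a reference event. They found that little discriminating power is lost in jet tagging.

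The known guarantees are much weaker than this experience suggests. With a uniform reference, LOT is only Hölder continuous in the 2-Wasserstein distance [4]. The sharp exponent is $1/3$, and it is attained by events with three particles [5]. For events with $n$ particles of equal energy, sorted projections give distortion polynomial in $n$ [6].

There are also obstructions that apply to every embedding. The planar 1-Wasserstein space does not embed in $L^1$ with bounded distortion [7]. Andoni, Naor, and Neiman [8] showed that the 2-Wasserstein space over $\mathbb R^3$ contains the square root of every finite metric, with distortion arbitrarily close to one. It therefore contains samples that any Lipschitz embedding into Euclidean space must largely collapse. Their construction needs the third dimension, and they left open the planar case, which is the relevant one for jets.

In this paper, we show that the plane behaves very differently. We use average distortion [9,10]: an embedding may depend on the sample, may expand no distance, and must retain the mean squared distance. For planar events with $n$ particles, we prove that the average distortion is $O(\sqrt{\log\log n})$. To our knowledge, earlier upper bounds either grow with the number of events or are polynomial in $n$. We do not know whether the factor $\log\log n$ can be removed. The planar question of [8] is thus answered negatively for subexponential multiplicity, but remains open when the multiplicity is unrestricted.

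The plan of the paper is as follows. Section II states the embedding theorem. Section III states the spectral gap inequality behind it and outlines the argument. Section IV compares two and three dimensions, and Section V lists open problems. All proofs are in the Appendix.

## II. Euclidean Embeddings of Events

An *event* $\mathcal E$ is a finitely supported probability measure on $\mathbb R^2$. Its atoms are the *particles*, and their masses are the normalized energies. The 2-Wasserstein distance is given by
$$
W_2(\mathcal E,\tilde{\mathcal E})^2=\min_\gamma\int |p-q|^2\,d\gamma(p,q),
$$
where $\gamma$ ranges over transport plans from $\mathcal E$ to $\tilde{\mathcal E}$. A *sample* is a list of events $\mathcal E_1,\dots,\mathcal E_N$ with positive weights $\pi_i$ summing to one. Its mean squared distance is
$$
\delta^2=\sum_{i,j}\pi_i\pi_j\,W_2(\mathcal E_i,\mathcal E_j)^2 .
$$
Throughout, $C$ and $c$ denote positive universal constants, which may change from line to line, and $n\ge16$.

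**Theorem 1.** *For any sample of planar events with at most $n$ particles each, there is a map $F$ from the space of all planar events to a Euclidean space such that*
$$
\|F(\mathcal E)-F(\tilde{\mathcal E})\|\le W_2(\mathcal E,\tilde{\mathcal E})\qquad\text{for all }\mathcal E,\tilde{\mathcal E}, \tag{1}
$$
*and*
$$
\sum_{i,j}\pi_i\pi_j\,\|F(\mathcal E_i)-F(\mathcal E_j)\|^2\ \ge\ \frac{\delta^2}{C\log\log n}. \tag{2}
$$

Inequality (1) holds for events outside the sample, of any multiplicity. It makes $F$ infrared and collinear safe in a Lipschitz sense, which LOT is not.

The theorem covers calorimeter images with $n$ pixels and arbitrary intensities. On the sample, $F$ is the solution of a semidefinite program in the pairwise distances. Theorem 1 therefore describes what Euclidean coordinates can retain, but does not provide the computational speedup of LOT.

## III. Spectral Gaps for Planar Events

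Let $P$ be the transition matrix of a Markov chain on the sample that is reversible with respect to $\pi$. Write $\lambda(P)$ for the norm of $P$ on the mean-zero functions in $L^2(\pi)$. The mean squared length of a step is
$$
B^2=\sum_{i,j}\pi_iP_{ij}\,W_2(\mathcal E_i,\mathcal E_j)^2 .
$$

**Theorem 2.** *If each event in a planar sample has at most $n$ particles and $\lambda=\lambda(P)<1$, then*
$$
\delta^2\le C\left(1+\frac{\log\log n}{\log(1/\lambda)}\right)B^2. \tag{3}
$$

For points in Euclidean space, (3) without the $\log\log n$ is the Poincaré inequality. It says that a chain with short steps cannot mix quickly on a widely spread sample. Theorem 1 follows from (3) by the duality between spectral gaps and average distortion [10].

The main case is $\lambda\le(C\log n)^{-12}$, where the claim is $\delta\le CB$. As in LOT, we transport one reference event to every event of the sample. We take the reference to be the mixture $\mathcal R=\sum_i\pi_i\mathcal E_i$. Each transport has a test function with Lipschitz gradient that certifies its cost.

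Averaging these functions over one step of the chain nearly preserves the certificates when $B\ll\delta$. It also makes the gradient at each location small for most events. After a Lipschitz truncation, each certificate is supported on a set that contains any given location for only a small fraction of the events.

It remains to show that neighboring events cannot share these rare supports. We cut the supports into connected pieces and label each piece by a short segment of a separating shortest path that it meets. This is the only use of planarity. Each label is used by few events, so a step of the chain usually discards it, and the transport must pay for the change.

Several of the tools are classical. Lipschitz truncation goes back to Acerbi and Fusco [11], shortest path separators to Lipton and Tarjan and to Thorup [12], and the cutting procedure to Leighton and Rao [13]. The closest precedent is the bounded average distortion of the *vertices* of a planar graph [9,14]. Here the objects are measures, and the cost of moving energy depends on the rest of the event, since energy can be relayed through intermediate particles.

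## IV. Two Dimensions versus Three

For $0<\theta\le1$, the *$\theta$-snowflake* of a metric $d$ is the metric $d^\theta$. Events $\mathcal E_i$ represent it with distortion $D$ if, for some $s>0$,
$$
s\,d(i,j)^\theta\le W_2(\mathcal E_i,\mathcal E_j)\le Ds\,d(i,j)^\theta\qquad\text{for all }i,j.
$$

**Corollary 1.** *For every even $N\ge4$ and every $n$, there is a connected graph on $N$ vertices with the following property. For every $\theta$, any representation of the $\theta$-snowflake of its metric by planar events with at most $n$ particles has distortion*
$$
D\ge c\left(\frac{\log N}{\log\log n}\right)^{\theta}.
$$
*In particular, for fixed $D$ and $\theta$ and large $N$, representing all $N$-vertex graphs requires $n\ge\exp(N^{c'})$, where $c'=c'(D,\theta)>0$.*

In $\mathbb R^3$, the construction of [8] represents the $\frac12$-snowflake of every connected $N$-vertex graph with distortion $2$, using $N^C$ particles. We verify this particle count in Proposition 3.

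Apply that construction to a bounded-degree expander. Then $\delta^2\ge cs^2\log N$, while the Poincaré inequality bounds the left side of (2) by $Cs^2$ for every $F$ satisfying (1). Hence a loss of order $\log n$ in (2) is unavoidable in three dimensions.

## V. Conclusion

Every sample of planar events of finite multiplicity is nearly Euclidean on average, with a loss that grows only doubly logarithmically in the multiplicity. The result rests on the dimension of the detector surface and requires no assumption about how the events are generated.

Two questions remain. The first is whether (3) holds with no dependence on $n$. This would rule out snowflake universality of the planar Wasserstein space altogether. Our logarithms come from sums over scales and over levels of the separator hierarchy. The second is whether a map as in Theorem 1 can be computed from a nearly linear number of transport problems, as the LOT coordinates are.

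## Appendix: From Planar Separators to Euclidean Embeddings

We write $\langle f,\mu\rangle=\int f\,d\mu$ and $\|f\|_\mu=\|f\|_{L^2(\mu)}$. The symbol $\mathbb E$ denotes the expectation over a pair $(i,j)$ with law $\pi_iP_{ij}$. This law is symmetric, and both of its marginals are $\pi$. We refer to [15] for standard facts about optimal transport.

We use two results about graphs with positive edge lengths $\ell$.

**Separators [12].** A connected planar graph has at most three shortest paths whose removal leaves components with at most two thirds of its vertices each.

**Region growing [13].** Let a graph have at most $m$ vertices, $m\ge2$, and edge weights $\omega\ge0$. For each $\rho>0$, its vertices can be partitioned into sets inducing connected subgraphs of diameter at most $\rho$, so that the edges between different sets have total weight at most $C\rho^{-1}\log m\sum_e\ell(e)\omega(e)$.

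### 1. Test functions and separators

**Lemma 1.** *For any events $\mathcal R,\mathcal E$ there is $\phi\in C^1(\mathbb R^2)$ such that $\nabla\phi$ is $2$-Lipschitz and*
$$
\langle\phi,\mathcal E-\mathcal R\rangle\ge\tfrac12W_2(\mathcal R,\mathcal E)^2,\qquad \|\nabla\phi\|_{\mathcal R}\le2W_2(\mathcal R,\mathcal E).
$$
*If both events lie in a square of side $\Delta$, then $|\nabla\phi|\le5\Delta$ on that square.*

*Proof.* An optimal plan $\gamma$ is supported on pairs $(p,q)$ with $q\in\partial U(p)$, for some convex function $U$. We use Minty's parametrization of $\partial U$ [16]. Set
$$
\phi(z)=\min_p\left\{U(p)+\tfrac12|2z-p|^2\right\}-|z|^2 .
$$
With $J=(\mathrm{id}+\partial U)^{-1}$, we have $\nabla\phi(z)=2z-2J(2z)$. Monotonicity of $\partial U$ makes $\mathrm{id}-2J$ a $1$-Lipschitz map, so $\nabla\phi$ is $2$-Lipschitz.

On the support of $\gamma$ we have $J(p+q)=p$, and hence $\nabla\phi(\frac{p+q}2)=q-p$. Expanding around this midpoint gives $\phi(q)-\phi(p)\ge\frac12|q-p|^2$ and $|\nabla\phi(p)|\le2|q-p|$. It also gives $|\nabla\phi|\le3\sqrt2\,\Delta$ on the square. Integrating against $\gamma$ completes the proof. ∎

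**Lemma 2.** *Let $H$ be a connected planar graph with $m\ge2$ vertices and path metric $d$.*

*(a) There is a family $\mathcal S$ of pairs $(H',\Pi)$, where $H'$ is a connected induced subgraph and $\Pi$ is a shortest path of $H'$, with two properties. Each vertex belongs to $H'$ for at most $C\log m$ pairs. Each connected vertex set is contained in $H'$ and meets $\Pi$ for some pair.*

*(b) Each vertex can be assigned at most $C\log^2m$ vertices, called its hubs, so that any two vertices $x,y$ have a common hub $z$ with $d(x,z)+d(z,y)\le3d(x,y)$.*

*Proof.* This is the standard hierarchy of [12]. For (a), apply the separator theorem to $H$ and then recursively to the remaining components. The recursion has depth at most $C\log m$. A connected set meets a separating path of the last subgraph that contains it.

For (b), consider each pair with $x\in H'$, and let $x'$ be a vertex of $\Pi$ nearest to $x$ in the metric $d'$ of $H'$. The hubs of $x$ are the vertices examined in a binary search for $x'$ along $\Pi$.

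A shortest path from $x$ to $y$ lies in some $H'$ and meets its $\Pi$. Therefore $d'(x,x')+d'(y,y')\le d(x,y)$ and $d'(x',y')\le2d(x,y)$. The last vertex common to the searches for $x'$ and $y'$ lies between them on $\Pi$, and is the required hub. ∎

### 2. Events on a grid

**Proposition 1.** *Let $\Delta$ be an integer larger than a universal constant, and put $L=\log\Delta$. If all events of the sample are supported on $\{1,\dots,\Delta\}^2$ and $\lambda=\lambda(P)\le L^{-12}$, then $\delta\le CB$.*

*Proof.* Put
$$
\mathcal R=\mathbb E\,\mathcal E_i,\qquad b_i=\mathcal E_i-\mathcal R,\qquad A^2=\mathbb E\,W_2(\mathcal R,\mathcal E_i)^2 .
$$
Both $\delta$ and $B$ are at most $2A$. We will show that $A\le CB$.

**Step 1: Averaged test functions.** Let $\phi_i$ be given by Lemma 1 for $(\mathcal R,\mathcal E_i)$. Define
$$
\psi_i=\sum_jP_{ij}\phi_j-\sum_j\pi_j\phi_j,\qquad \sigma(p)=\big(\mathbb E|\nabla\phi_i(p)|^2\big)^{1/2}.
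$$
The functions $\sigma$, $|\nabla\phi_i|$, and $|\nabla\psi_i|$ are $4$-Lipschitz. Moreover,
$$
\|\sigma\|_{\mathcal R}\le2A,\qquad \mathbb E|\nabla\psi_i(p)|^2\le\lambda^2\sigma(p)^2\quad\text{for every }p. \tag{4}
$$

Let $H$ be the grid graph. For a function $f$ and an edge $e$, write $|df|(e)$ for the absolute difference of $f$ across $e$. Define
$$
\ell(e)=1+\int_e\sigma\,ds,\qquad D_i(e)=|d\psi_i|(e).
$$
Then
$$
1\le\ell(e)\le6\Delta,\qquad D_i(e)\le10\Delta,\qquad \mathbb E\,D_i(e)\le\lambda\ell(e). \tag{5}
$$
From now on, $H$ carries the lengths $\ell$ and the resulting path metric $d$. These do not depend on $i$.

Given a transport plan $\gamma$, route each pair $(p,q)$ along a fixed monotone grid path. This path has at most $2|p-q|$ edges and stays within Euclidean distance $|p-q|$ of $p$. The *load* $u(e)$ is the total mass routed through $e$. If $\gamma$ has first marginal $\mu$ and quadratic cost $W^2$, then for every $4$-Lipschitz $g\ge0$ on $\mathbb R^2$,
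$$
\sum_eu(e)\le2W^2,\qquad \sum_eu(e)\int_eg\,ds\le2W\|g\|_\mu+8W^2. \tag{6}
$$

Let $v_i$ be the load of an optimal plan $\gamma_i$ from $\mathcal R$ to $\mathcal E_i$. Let $u_{ij}$ be the load of an optimal plan from $\mathcal E_i$ to $\mathcal E_j$. For $g$ as above, $\|g\|_{\mathcal E_i}\le\|g\|_{\mathcal R}+4W_2(\mathcal R,\mathcal E_i)$. Hence (4), (6), Cauchy–Schwarz, and $B\le2A$ give
$$
\mathbb E\sum_e\big(\ell+D_i+|d\phi_i|\big)u_{ij}\le CAB,\qquad \mathbb E\sum_e\ell\,v_i\le CA^2. \tag{7}
$$
Since $\mathbb E\,b_i=0$ and the chain is reversible,
$$
\mathbb E\langle\psi_i,b_i\rangle=\mathbb E\langle\phi_i,b_j\rangle
=\mathbb E\langle\phi_i,b_i\rangle+\mathbb E\langle\phi_i,\mathcal E_j-\mathcal E_i\rangle\ge\tfrac12A^2-CAB. \tag{8}
$$

We also need a bound on $D_iv_j$ whose main term depends on $j$ alone. If $e$ lies on the path of $(p,q)$, then $D_i(e)\le|\nabla\psi_i(p)|+4|p-q|$. Let $\Gamma_e$ be the set of such pairs, and define
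$$
w_j(e)=\ell(e)v_j(e)+4\int_{\Gamma_e}|p-q|\,d\gamma_j,\qquad
\epsilon_{ij}(e)=\int_{\Gamma_e}|\nabla\psi_i(p)|\,d\gamma_j .
$$
Then, for all $i$ and $j$,
$$
(\ell+D_i)v_j\le w_j+\epsilon_{ij}. \tag{9}
$$
Every $\gamma_j$ has first marginal $\mathcal R$, so $\sum_e\epsilon_{ij}\le2\|\nabla\psi_i\|_{\mathcal R}W_2(\mathcal R,\mathcal E_j)$. By (4) and (7),
$$
\mathbb E\sum_ew_i\le CA^2,\qquad \mathbb E\sum_e(\epsilon_{ii}+\epsilon_{ij})\le C\lambda A^2. \tag{10}
$$

The remaining steps bound the left side of (8) from above.

**Step 2: Truncation.** Apply Lemma 2 to $H$, and put $\eta=L^{-4}$. Call a vertex $x$ *good for $i$* if
$$
|\psi_i(x)-\psi_i(z)|\le\eta\,d(x,z)\qquad\text{for every hub $z$ of $x$}.
$$
By (5), $\mathbb E|\psi_i(x)-\psi_i(z)|\le\lambda d(x,z)$. Markov's inequality and a union bound over the hubs give, for each $x$,
$$
\Pr(x\text{ is not good for }i)\le CL^2\lambda/\eta=CL^6\lambda. \tag{11}
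$$

By Lemma 2(b), $\psi_i$ is $3\eta$-Lipschitz on its good vertices. Let $s_i$ be a $3\eta$-Lipschitz extension of this restriction to $H$. If there are no good vertices, let $s_i$ be a constant equal to some value of $\psi_i$. The function $f_i=\psi_i-s_i$ vanishes at every good vertex, and at one vertex at least. Thus
$$
|df_i|\le D_i+3\eta\ell,\qquad |f_i|\le32\Delta^2. \tag{12}
$$

The truncation of $f_i$ to $[-\eta,\eta]$ is $2\eta$-Lipschitz, because $\ell\ge1$. So $\psi_i$ differs from $(f_i-\eta)_+-(-f_i-\eta)_+$ by a $5\eta$-Lipschitz function. By (7), that function contributes at most $C\eta A^2$ to (8). We will prove
$$
\mathbb E\big|\langle(f_i-\eta)_+,b_i\rangle\big|\le CAB+CA^2/L. \tag{13}
$$
The same proof applies to $-f_i$.

**Step 3: Windows.** Consider the integers $k$ for which $(2^{k-1},2^k]$ meets $[\eta,32\Delta^2]$. There are at most $CL$ of them. Put $\rho_k=L^32^k$.

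For each such $k$ and each $(H',\Pi)\in\mathcal S$, parametrize $\Pi$ by $\ell$-length and divide the parameter into consecutive half-open intervals of length $\rho_k$. A *window* $\tau$ consists of $H'$, $\Pi$, $k$, and the nonempty set $I_\tau$ of vertices of $\Pi$ in one such interval. The windows do not depend on $i$.

Write $e\sim\tau$ if some endpoint of $e$ lies in $H'$ within distance $\rho_k$ of $I_\tau$, measured in $H'$. Since $\Pi$ is a shortest path of $H'$, its vertices within distance $\rho_k$ of a given vertex span length at most $2\rho_k$. They therefore meet at most three intervals. Summing over $k$ and $\mathcal S$ gives
$$
\#\{\tau:e\sim\tau\}\le CL^2\qquad\text{for every edge }e. \tag{14}
$$

Call $\tau$ *active for $i$* if $|f_i|>2^{k-1}$ somewhere on $I_\tau$. Suppose that $\tau$ is active and that the first vertex of $I_\tau$ is good. Then $f_i$ varies by more than $2^{k-1}$ along $I_\tau$. Since $3\eta\rho_k\le2^{k-2}$, (12) shows that the sum of $D_i$ along $I_\tau$ exceeds $2^{k-2}$. By (5), this sum has mean at most $\lambda\rho_k$. Together with (11), this gives
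$$
\Pr(\tau\text{ is active for }i)\le CL^6\lambda+4L^3\lambda\le CL^6\lambda. \tag{15}
$$

Define $h_\tau(i)=\sum_{e\sim\tau}w_i(e)$, and let $a_\tau(i)$ be the indicator that $\tau$ is active for $i$. We bound a minimum by a geometric mean and use the definition of $\lambda$:
$$
\begin{aligned}
\mathbb E\big[a_\tau(i)\min\{h_\tau(i),h_\tau(j)\}\big]
&\le\big\langle a_\tau\sqrt{h_\tau},\,P\sqrt{h_\tau}\big\rangle_{L^2(\pi)}\\
&\le\mathbb E\big[a_\tau\sqrt{h_\tau}\big]\,\mathbb E\sqrt{h_\tau}+\lambda\,\mathbb Eh_\tau\\
&\le\big(\sqrt{\mathbb Ea_\tau}+\lambda\big)\mathbb Eh_\tau .
\end{aligned}
$$
Summing over $\tau$ and using (10), (14), and (15), we obtain
$$
\mathbb E\sum_\tau a_\tau(i)\min\{h_\tau(i),h_\tau(j)\}\le CL^5\sqrt\lambda\,A^2\le CA^2/L. \tag{16}
$$

**Step 4: Cutting the level sets.** Fix $i$ and $j$, and put $\omega=u_{ij}+v_i+v_j$. For $t\in[\eta,32\Delta^2]$, let $k$ satisfy $2^{k-1}<t\le2^k$. Apply region growing, with weights $\omega$, to the subgraph induced by $V_t=\{f_i>t\}$. This partitions $V_t$ into connected *pieces* of diameter at most $\rho_k$. We choose the partition to depend on $t$ only through $V_t$ and $k$. Then
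$$
\langle(f_i-\eta)_+,b_i\rangle=\int_\eta^{32\Delta^2}\sum_{Q}b_i(Q)\,dt,
$$
where $Q$ runs over the pieces at level $t$.

Let $\partial Q$ be the set of edges from $Q$ to the complement of $V_t$. Let $\partial'Q$ be the set of edges from $Q$ to other pieces. The net mass that a plan brings into $Q$ is at most its load on $\partial Q\cup\partial'Q$, in absolute value. Since $|\alpha|\le|\alpha-\beta|+\min\{|\alpha|,|\beta|\}$,
$$
|b_i(Q)|\le u_{ij}(\partial Q)+\omega(\partial'Q)+\min\{v_i(\partial Q),v_j(\partial Q)\}. \tag{17}
$$
We sum each of the three terms over $Q$, integrate in $t$, and take expectations.

*First term.* At each level, an edge $e$ belongs to $\partial Q$ for at most one piece. The set of levels at which it does so has measure at most $|df_i|(e)\le(\ell+D_i)(e)$. By (7), the first term contributes at most $CAB$.

*Second term.* By region growing, the levels belonging to one $k$ contribute at most
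$$
C\,2^kL\rho_k^{-1}\sum_e\ell\omega=CL^{-2}\sum_e\ell\omega .
$$
There are at most $CL$ values of $k$. By (7), the second term contributes at most $CA^2/L$.

*Third term.* By Lemma 2(a), each piece $Q$ lies in some $H'$ and meets its $\Pi$. Assign $(t,Q)$ to a window $\tau$ with this $H'$, $\Pi$, and $k$, such that $Q$ meets $I_\tau$. This window is active for $i$, because $f_i>2^{k-1}$ on $Q$. Also $e\sim\tau$ for every $e\in\partial Q$, because $Q$ induces a subgraph of $H'$ of diameter at most $\rho_k$.

An integral of minima is at most the minimum of the integrals. The pairs $(t,Q)$ assigned to $\tau$ therefore contribute at most
$$
a_\tau(i)\min\Big\{\sum_{e\sim\tau}(\ell+D_i)v_i,\ \sum_{e\sim\tau}(\ell+D_i)v_j\Big\}.
$$
By (9), this is at most
$$
a_\tau(i)\min\{h_\tau(i),h_\tau(j)\}+\sum_{e\sim\tau}(\epsilon_{ii}+\epsilon_{ij}).
$$
By (16), (14), and (10), the third term contributes at most $CA^2/L+CL^2\lambda A^2\le CA^2/L$.

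This proves (13). Combined with (8), it gives $\frac12A^2\le CAB+CA^2/L$. For $L$ larger than a universal constant, $A\le CB$. ∎

### 3. Events with arbitrary positions

We reduce general samples to grids in two steps. The first moves all particles to a small common set.

**Lemma 3.** *Suppose that each $\mathcal E_i$ has at most $n$ particles and $\lambda(P)\le\frac12$. Then there are events $\mathcal E_i'$, supported on a common set of at most $2n$ points, with $\mathbb E\,W_2(\mathcal E_i,\mathcal E_i')^2\le CB^2$.*

*Proof.* Let $r(p)$ be the smallest radius for which the closed ball around $p$ contains a particle of $\mathcal E_i$ with probability at least $\frac12$. The function $r$ is $1$-Lipschitz.

Consider these balls for all particles of the sample. In order of increasing radius, select each ball that is disjoint from those already selected. An event meets at most $n$ disjoint balls, so at most $2n$ are selected. Every particle $p$ is within $2r(p)$ of a selected center. Moving it there defines $\mathcal E_i'$. It remains to prove that $\mathbb E\|r\|_{\mathcal E_i}^2\le CB^2$.

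For each integer $k$, take the dyadic squares $Q$ of side $2^{k-3}$ that meet $\{2^k\le r<2^{k+1}\}$. Put
$$
T_Q(p)=\big(2^{k-3}-\operatorname{dist}(p,Q)\big)_+ .
$$
The support of $T_Q$ lies within distance less than $2^{k-1}$ of a point where $2^k\le r<2^{k+1}$. This has two consequences. First, $2^{k-1}<r<2^{k+2}$ on the support, so each point lies in at most $C$ supports. Second, $G_Q(i)=\|T_Q\|_{\mathcal E_i}$ vanishes with probability at least $\frac12$.

Let $\gamma_{ij}$ be an optimal plan from $\mathcal E_i$ to $\mathcal E_j$. The second fact and $\lambda\le\frac12$ give
$$
\mathbb E\,G_Q^2\le2\operatorname{Var}G_Q\le2\,\mathbb E|G_Q(i)-G_Q(j)|^2\le2\,\mathbb E\int|T_Q(p)-T_Q(q)|^2\,d\gamma_{ij}.
$$
We have $r^2\le256\sum_QT_Q^2$. The first fact gives $\sum_Q|T_Q(p)-T_Q(q)|^2\le C|p-q|^2$. Summing over $Q$ proves the lemma. ∎

The second step separates the scales of a finite set.

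**Lemma 4.** *Let $Z\subset\mathbb R^2$ have at most $m$ points, $m\ge4$. There are maps $\Theta_k$, $k\in\mathbb Z$, each from $Z$ into a square grid with at most $m^5$ points per side, such that all events $\mu,\nu$ on $Z$ satisfy*
$$
\tfrac14W_2(\mu,\nu)^2\le\sum_kW_2(\Theta_k\#\mu,\Theta_k\#\nu)^2\le36\,W_2(\mu,\nu)^2,
$$
*where $\#$ denotes the push-forward.*

*Proof.* In each coordinate, sort the values taken by $Z$. Define $\Theta_k$ by sending the smallest value to $0$ and replacing each gap $g$ between consecutive values by
$$
g_k=\min\big\{m^{k-2}\lfloor g/m^{k-2}\rfloor,\ m^{k+2}\big\}.
$$
The image lies in a grid of mesh $m^{k-2}$ with at most $m^5$ points per side. Since $\sum_kg_k\le6g$, we have $\sum_k|\Theta_kp-\Theta_kq|^2\le36|p-q|^2$. This gives the upper bound.

For the lower bound, define the cost
$$
c_k(p,q)=\min\{|p-q|,m^{k+2}\}^2\,\mathbf 1_{|p-q|\ge m^k}.
$$
If a gap between $p$ and $q$ is capped, then $|\Theta_kp-\Theta_kq|\ge m^{k+2}$. Otherwise, each coordinate difference decreases by at most $m^{k-1}$. In both cases $c_k(p,q)\le4|\Theta_kp-\Theta_kq|^2$.

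Let $O_k$ be the optimal cost from $\mu$ to $\nu$ for $c_k$. Let $T_k$ be the optimal cost for $\min\{|p-q|,m^k\}^2$. Then $T_k\to0$ as $k\to-\infty$, and $T_k=W_2(\mu,\nu)^2$ for large $k$. It therefore suffices to prove
$$
T_{k+2}\le T_{k+1}+O_k. \tag{18}
$$

Let $\gamma$ attain $T_{k+1}$ and let $\gamma'$ attain $O_k$. Call a pair *short* if $|p-q|<m^k$, *long* if $|p-q|\ge m^{k+1}$, and *medium* otherwise. Let $M$ be the $\gamma$-mass of the long pairs.

The difference $\gamma'-\gamma$ is a positive combination of simple alternating cycles whose signs agree with those of $\gamma'-\gamma$. Each cycle increases at most $m$ pairs. Add to $\gamma$ the cycles that decrease some long pair. Their total weight is at most $M$, and the result is a transport plan $\gamma''$.

On long pairs, $\gamma''\le\gamma'$. On medium pairs, $\gamma''\le\gamma+\gamma'$. On short pairs, the added cost is at most $m\cdot m^{2k}M$. This does not exceed the amount $m^{2k+2}M$ that $\gamma$ pays for its long pairs in $T_{k+1}$. Using $\gamma''$ as a competitor for $T_{k+2}$ proves (18). ∎

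**Proposition 2.** *There is a universal constant $C_0$ such that, if each event has at most $n$ particles and $\lambda(P)\le(C_0\log n)^{-12}$, then $\delta\le CB$.*

*Proof.* Let $\delta'$ and $B'$ be the quantities $\delta$ and $B$ for the events $\mathcal E_i'$ of Lemma 3. The triangle inequality gives $\delta\le\delta'+CB$ and $B'\le CB$.

Apply Lemma 4 with $m=2n$, and let $\delta_k$ and $B_k$ correspond to the events $\Theta_k\#\mathcal E_i'$. After rescaling, and enlarging the grid if necessary, Proposition 1 gives $\delta_k\le CB_k$. Therefore
$$
\delta'^2\le4\sum_k\delta_k^2\le C\sum_kB_k^2\le CB'^2 .\qquad∎
$$

### 4. Proofs of the main results

*Proof of Theorem 2.* Let $B(P^k)$ be the quantity $B$ for the chain $P^k$. We first recall the Markov type inequality [8,17]
$$
B(P^k)^2\le kB^2. \tag{19}
$$
Choose optimal plans $\gamma_{ij}$ so that $\gamma_{ji}$ is the transpose of $\gamma_{ij}$. The weights $\pi_iP_{ij}\gamma_{ij}(p,q)$ define a stationary reversible chain $(i_t,p_t)$ on pairs consisting of an event and one of its particles. The process $i_t$ is the original chain. Conditionally on its trajectory, $(p_0,p_k)$ is a coupling of $\mathcal E_{i_0}$ and $\mathcal E_{i_k}$. Since $1-x^k\le k(1-x)$ on $[-1,1]$, the spectral theorem bounds the mean of $|p_k-p_0|^2$ by $k$ times the mean of $|p_1-p_0|^2$. This proves (19).

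Now take the least $k\ge1$ with $\lambda^k\le(C_0\log n)^{-12}$, and apply Proposition 2 to $P^k$. ∎

*Proof of Theorem 1.* We merge repeated events and assume that at least two remain. Let $V$ be the maximum of the left side of (2) over maps that are $1$-Lipschitz on the sample. This is a strictly feasible semidefinite program in the Gram matrix of the vectors $F(\mathcal E_i)$. By duality, there are symmetric weights $a_{ij}\ge0$, $i\ne j$, such that
$$
\sum a_{ij}W_2(\mathcal E_i,\mathcal E_j)^2=V,\qquad \sum\pi_i\pi_j(x_i-x_j)^2\le\sum a_{ij}(x_i-x_j)^2\quad\text{for all }x\in\mathbb R^N.
$$

Put $P_{ij}=a_{ij}/(T\pi_i)$ for $i\ne j$, where $T\ge1$ is large enough that these entries sum to at most $\frac12$ in each row. Place the remaining probability on the diagonal. Then $P$ is reversible and has nonnegative spectrum. The two relations above give $B^2=V/T$ and $\lambda(P)\le1-1/T$. By Theorem 2,
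$$
\delta^2\le C(1+T\log\log n)\,V/T\le CV\log\log n .
$$

Finally, (19) holds for every sample, so the space of all events has Markov type 2. Ball's theorem [18] states that a Lipschitz map from a subset of such a space into Hilbert space extends to the whole space. The Lipschitz constant increases by a factor depending only on the Markov type constant. Extending $F$ and dividing by this factor gives (1) and (2). ∎

*Proof of Corollary 1.* Take a $3$-regular expander $G$ on $N$ vertices, whose lazy random walk $P_0$ satisfies $\lambda(P_0)\le1-c$ [19]. Let $k=\lceil\log\log n\rceil$. Join two vertices whenever their distance in $G$ is at most $k$. The new graph has metric $d=\lceil d_G/k\rceil$.

Given a representation of $d^\theta$, apply Theorem 2 with $P=P_0^k$. Each step has $d$-length at most one, so $\delta\le CB\le CDs$. Since $G$ has degree three, at least half of all pairs satisfy $d_G\ge c\log N$. Thus $\delta\ge cs(\log N/k)^\theta$, and the claim follows. ∎

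For completeness, we give the construction of [8] with a count of the particles.

**Proposition 3.** *The $\frac12$-snowflake of any connected graph on $N\ge2$ vertices is represented with distortion $2$ by events in $\mathbb R^3$ with at most $N^C$ particles.*

*Proof.* Place vertex $i$ at $p_i=(i,i^2,i^3)$ and draw the edges as segments. These integer points are in general position. Hence points on different segments are at distance at least $N^{-C}$, unless both lie in the quarters adjacent to a common vertex.

Let $K$ be a sufficiently large power of $N$. Divide each segment of length $a$ into $\lceil Ka^2\rceil$ equal steps, and let $Z$ be the set of division points, including endpoints. Let $\mathcal E_i$ give mass $1/M$ to each point of $Z$ and an additional $1/M$ to $p_i$, where $M=|Z|+1\le N^C$.

Shifting particles by one step along a shortest path gives $M\,W_2(\mathcal E_i,\mathcal E_j)^2\le d(i,j)/K$.

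Conversely, extend $d(i,\cdot)$ to a function $h$ on the segments that is constant on their outer quarters and linear in between. Then $|h(p)-h(q)|\le4K|p-q|^2$ on $Z$. For points on one segment, this follows from the step size. For other points, either $h(p)=h(q)$, or it follows from the separation above and the choice of $K$. Integrating against an optimal plan gives $M\,W_2(\mathcal E_i,\mathcal E_j)^2\ge d(i,j)/(4K)$. ∎
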